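# How Many Decentralized Policies Can a Convex Set of Q-Functions Produce?

Claude

*Autonomous unpublished manuscript*

**Summary.** Decentralized policies for finite stochastic systems can be computed by a linear program over Q-functions that are sums of one term per agent. We ask which other convex sets of Q-functions have decentralized greedy policies, under a fixed tie-breaking rule, when each agent observes some of the variables of a product state space. A set that produces every decentralized policy can contain an interaction between two agents if and only if some agent observes everything these two observe. For general sets we prove a structure theorem, valid when the information sets are distinct and every state variable takes many values, all else being fixed. It determines the exponential growth rate of the largest number of policies produced by a set containing a function with a given graph of nowhere-vanishing interactions. For fixed numbers $k$ of agents and $q$ of actions, and $m$ private observations per agent, a set containing even one generic function produces only $O(q^m)$ of the $q^{km}$ policies. This order is attained.

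## 1 Introduction

Finding an optimal decentralized policy is NP-hard even for one-stage problems [1]. Cogill, Rotkowitz, Van Roy and Lall [2] proposed to approximate the optimal Q-function by a sum $\sum_i Q_i$, where $Q_i$ depends only on the observation and action of agent $i$. These sums have three useful properties. They form a convex set, their greedy policies are decentralized, and every decentralized policy arises from one of them. However, they cannot express any interaction between the agents' actions, and the performance bound of [2] degrades with the resulting approximation error.

Nothing else in that approach requires sums, so it is natural to look for a better convex set. We show that there is little room for one. If no agent's information contains another's, the three properties force every function in the set to be additive in the actions (Theorem 1).

One might then give up the third property, and trade some policies for interactions. Our main results measure the cost of this trade. For distinct information sets and large state variables, every such set is additive at most states on a product family of policies of nearly the same exponential size as the family it produces (Theorem 2). When interactions along a graph vanish nowhere, the number of available policies is governed by the independent sets of the graph (Theorems 3 and 4). For a generic function, the best one can do is comparable to fixing the policies of all agents but one.

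Additive Q-functions reappeared in multi-agent reinforcement learning [3]. There, agreement between joint and individual greedy actions is called the individual-global-max property [4]. Larger classes with this property use state-dependent weights [5] or monotone mixing [6], and the whole class is parametrized in [7, 8]. These parametrizations are nonlinear, and we know of no earlier study of the convex subsets of the class. Chen and Peng [9] characterize the dynamics under which a policy's Q-function decomposes for all additive rewards. Our results involve no assumption on dynamics or costs.

The closest results in spirit concern linear systems. Quadratic invariance is sufficient [10] and necessary [11] for the decentralized Youla parameters to form a convex set, and convex restrictions defined by sparsity patterns are characterized in [12]. Here we allow arbitrary convex restrictions. Deriving additivity from independence of choices is a classical theme in utility theory [13]. Our proofs borrow the balancing argument for piecewise affine functions (see [14]) and the conditioning argument of Montanari [15] and of Raghavendra and Tan [16].

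## 2 Convex Classes of Q-Functions

As in [2], the state space is $\mathcal X=X_1\times\cdots\times X_p$ and the action space is $\mathcal U=U_1\times\cdots\times U_k$. Each factor is finite with at least two elements, and $q=\max_i|U_i|$. Agent $i$ observes the variables indexed by its *information set* $\mathcal I_i$, which range over $\mathcal X_i=\prod_{l\in\mathcal I_i}X_l$.

A *decision point* is a pair $s=(i,y)$ with $y\in\mathcal X_i$, and its action set is $U_s=U_i$. There are $n=\sum_i|\mathcal X_i|$ decision points. Those used in state $x$ are $s_i(x)=(i,x_{\mathcal I_i})$, and they form the set $S_x$. A decentralized policy $\mu$ is a choice of $\mu_s\in U_s$ for each $s$.

Fix an ordering of $\mathcal U$. For $Q:\mathcal X\times\mathcal U\to\mathbb R$, let $\mu^Q(x)$ be the first minimizer of $Q(x,\cdot)$. A *convex class* is a convex set $K$ of such functions in which $\mu^Q$ is decentralized for a dense set of $Q$. The class *produces* $\mu$ if $\mu$ is the only greedy policy of some $Q\in K$. Uniqueness is required because every policy is greedy for $Q=0$. We write $\Pi(K)$ for the set of policies produced, and call $K$ *complete* if it produces all decentralized policies.

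If every feasible $Q$ of a convex program gives a decentralized $\mu^Q$, then the feasible functions form a convex class, whatever auxiliary variables and problem data are used. The program in [2] gives a complete class, since any of its sums becomes feasible after a large constant is subtracted.

A *mixed difference* of agents $i\ne j$ at $x$ is a number

$$Q(x,a,b,w)-Q(x,a',b,w)-Q(x,a,b',w)+Q(x,a',b',w),\tag{1}$$

where $a\ne a'$ lie in $U_i$, $b\ne b'$ lie in $U_j$, and $w$ lists the other agents' actions. The two agents *interact* in $Q$ if some such number is nonzero.

A *box* is a nonempty set of policies $B=\prod_sB_s$. At $x$ it allows the actions $B(x)=\prod_{s\in S_x}B_s$. We say $Q$ is *additive on* $B(x)$ if it has the form $\sum_iQ_i(x,u_i)$ there. Equivalently, all mixed differences within $B(x)$ vanish. We call $Q$ *additive* if this holds on all of $\mathcal U$ at every state. The terms may depend on the whole state.

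We will work in the affine hull of $K$. A *comparison at* $x$ is an affine function $Q\mapsto Q(x,u)-Q(x,v)$ on this space. The zero hyperplanes of the nonconstant comparisons cut the relative interior $\Theta$ of $K$ into open *chambers*, whose points we call *regular*. On each chamber $\mu^Q$ is constant and decentralized. Every produced policy occurs on a chamber, since uniqueness of a minimizer survives small perturbations.

Let $\Omega\subseteq\Theta$ be open and convex, and let $S$ be a set of decision points. The *$S$-label* of a regular point $Q$ is the restriction of $\mu^Q$ to $S$. An *$S$-cell* is the closure in $\Omega$ of the regular points with a given label. We call $S$ *convex on* $\Omega$ if its cells are convex. This means that whenever two regular points share a label, so do the regular points between them. Three facts follow:

- Each $S_x$ is convex, since being the first minimizer is a system of linear inequalities.
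- A union of convex sets of decision points is convex.
- Convexity is preserved by deleting decision points whose labels are constant on $\Omega$.

A *ridge point* is a point at which the hyperplanes containing it intersect in codimension exactly two. The chambers around it are arranged as sectors of a plane. We say $S$ *varies* there if these chambers have more than one $S$-label.

**Lemma 1.** *Let $S$ and $T$ be convex on $\Omega$, with $S_x\subseteq S\cup T$. Suppose that around each ridge point of $\Omega$ where both vary, the $S$-label changes across only one hyperplane, and the $T$-label across only one, different, hyperplane. If all four combinations of $S$-labels $\sigma,\sigma'$ with $T$-labels $\tau,\tau'$ occur on $\Omega$, then for every $Q\in K$*

$$Q(x,u_{\sigma'\tau})-Q(x,u_{\sigma\tau})=Q(x,u_{\sigma'\tau'})-Q(x,u_{\sigma\tau'}),\tag{2}$$

*where $u_{\sigma\tau}$ is the action that the two labels prescribe at $x$.*

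*Proof.* Suppose a path passes between adjacent chambers whose actions at $x$ are $u$ and $v$. Define its *jump* to be the affine function $Q\mapsto Q(x,v)-Q(x,u)$. Both actions are minimizers on the common facet, so the jump is a multiple of the function defining the hyperplane crossed. Call it an *$S$-jump* if the $S$-label changes.

We claim that the $S$-jumps along any closed polygon in general position sum to zero. The polygon can be contracted in $\Omega$ while avoiding intersections of codimension three or more. Hence it suffices to consider a small loop around a ridge point. The sum of all jumps along this loop telescopes to zero. If $S$ does not vary, there are no $S$-jumps. If $T$ does not vary, every nonzero jump is an $S$-jump. If both vary, the $S$-jumps and the remaining jumps are multiples of two linearly independent functions, so each group sums to zero. This proves the claim.

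Now take a quadrilateral in general position whose vertices have labels $\sigma\tau$, $\sigma'\tau$, $\sigma'\tau'$, $\sigma\tau'$. By convexity, the $S$-label is constant on its second and fourth sides, which contribute nothing. The $T$-label is constant on the other two sides. Their $S$-jumps therefore sum to the left side of (2) and to minus the right side. ∎

## 3 Classes That Produce Every Policy

We first determine which interactions a complete class can contain.

**Theorem 1.** *Agents $i\ne j$ interact in some member of some complete convex class if and only if $\mathcal I_i\cup\mathcal I_j\subseteq\mathcal I_l$ for some agent $l$, possibly $i$ or $j$.*

*Proof.* Suppose there is no such $l$, and let $K$ be complete. Fix a mixed difference (1) at a state $x$. Choose a state $z$ that differs from $x$ in every variable. For $A\subseteq\{1,\dots,p\}$, let $x^A$ agree with $x$ on $A$ and with $z$ elsewhere. Define

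$$S=\bigcup_{A\not\supseteq\mathcal I_j}S_{x^A},\qquad T=\bigcup_{A\not\supseteq\mathcal I_i}S_{x^A},\qquad P=\bigcup_{A\not\supseteq\mathcal I_i,\ A\not\supseteq\mathcal I_j}S_{x^A}.$$

All three sets are convex on $\Theta$. We have $s_l(x^A)=s_l(x^{A'})$ exactly when $A\cap\mathcal I_l=A'\cap\mathcal I_l$. Hence $S\cap T=P$, $s_j(x)\notin S$ and $s_i(x)\notin T$. Taking $A=\mathcal I_l$ for each $l$ and using the assumption gives $S_x\subseteq S\cup T$.

Choose four policies that differ only at $s_i(x)$ and $s_j(x)$ and take the four actions in (1). They have a common $P$-label. Let $\Omega$ be the interior of its cell. By completeness, any $S$-label and $T$-label that occur on $\Omega$ occur there together. By Lemma 1, it remains to check the condition at ridge points.

Suppose $r\ge2$ labels of $S$ and $r'\ge2$ labels of $T$ appear around a ridge point $\rho\in\Omega$. Pick one of each, and a regular point of $\Omega$ having both. The segment from that point to $\rho$ lies in both cells and contains regular points arbitrarily near $\rho$. Thus all $rr'$ combinations appear around $\rho$.

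On the other hand, each cell is convex, so it occupies a single sector of angle at most $\pi$. In one turn around $\rho$ the two labels therefore change $r$ and $r'$ times, which gives $rr'\le r+r'$. Hence $r=r'=2$, and no two of the four changes coincide. Two sectors of angle at most $\pi$ that cover a plane are half-planes. The condition of Lemma 1 holds, and (1) vanishes on $K$.

Conversely, suppose $l$ exists. Name two actions of each agent $0$ and $1$. Let $\psi_u$ be the permutation of $U_l$ that swaps $0$ and $1$ if all agents in $\{i,j\}\setminus\{l\}$ play $1$, and is the identity otherwise. Consider the linear space of functions

$$Q(x,u)=Q_l(x_{\mathcal I_l},\psi_u(u_l))+\sum_{i'\ne l}Q_{i'}(x_{\mathcal I_{i'}},u_{i'}).$$

When the terms have unique minimizers, the greedy policy is unique. Each agent other than $l$ minimizes its own term. Agent $l$ can compute their actions as far as they affect $\psi_u$, and undoes the permutation. This policy is decentralized, and every decentralized policy arises in this way. If $Q_l$ is the indicator of action $0$ and the other terms vanish, then $i$ and $j$ interact. ∎

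The next construction supplies our lower bounds.

**Lemma 2.** *Suppose $Q^0$ has a unique greedy policy $\mu^0$, which lies in a box $B$. If $Q^0$ is additive on $B(x)$ for every $x$, then some convex class contains $Q^0$ and produces every policy in $B$.*

*Proof.* On $B(x)$ write $Q^0(x,u)=V(x)+\sum_id_i(x,u_i)$, where $d_i$ is zero at the action of $\mu^0$ and positive elsewhere. Take parameters $t_s(a)\ge0$ for $a\in B_s$, with $t_s(\mu^0_s)=0$ and $\sum_at_s(a)\le2$. Put

$$Q^t(x,u)=V(x)+\sum_i\bigl(1-t_{s_i(x)}(u_i)\bigr)d_i(x,u_i)$$

on $B(x)$, and $Q^t(x,u)=Q^0(x,u)>V(x)$ elsewhere. These functions form a polytope containing $Q^0$. If no parameter equals $1$, the greedy policy is unique. At $s$ it takes the action with $t_s(a)>1$, of which there is at most one, and takes $\mu^0_s$ if there is none. ∎

Together, Theorem 1 and Lemma 2 give an exact description.

**Corollary 1.** *Suppose no agent's information set contains another agent's. A function whose greedy policy is unique and decentralized belongs to a complete convex class if and only if it is additive.*

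## 4 Counting the Policies of a Class

We now drop completeness. Given a reference state $z^0$ and a decision point $s=(i,y)$, let $\xi(s)$ be the state equal to $y$ on $\mathcal I_i$ and to $z^0$ elsewhere. Let $C_s$ be the set of comparisons at $\xi(s)$, and let $L_s$ be its linear span. The signs of these comparisons determine the label of $s$. Both $|C_s|$ and $\dim L_s$ are at most $N=|\mathcal U|^2$.

Logarithms are natural. We write $H$ for entropy, $I$ for mutual information and $h$ for the binary entropy function. We use the standard fact that $\nu$ hyperplanes, whose defining functions span a space of dimension at most $D$, create at most $\sum_{j\le D}\binom{\nu}{j}$ regions. This is at most $e^{\nu h(\delta)}$ when $D\le\delta\nu$ and $\delta\le1/2$.

**Theorem 2.** *Fix $p$, the action sets, distinct information sets $\mathcal I_1,\dots,\mathcal I_k$, and $\varepsilon>0$. If $m=\min_l|X_l|$ is large enough, then for every convex class $K$ with $\Pi(K)\neq\emptyset$ there is a box $B$ such that*

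1. $\log|B|\ge\log|\Pi(K)|-\varepsilon n$*;*
2. *for all but a fraction $\varepsilon$ of the states $x$, every $Q\in K$ is additive on $B(x)$.*

*Proof.* Choose $0<\eta\le1/(2q)$ with $h(q\eta)+q\eta\log q\le\varepsilon/3$. Put $\kappa=2\eta^{2k}<1$ and $c=N+\log q$. Choose an integer $R$ so that $\beta=kc/(R\varepsilon\kappa)$ satisfies $\beta<1$ and $\beta\log q\le\varepsilon/3$. Finally, let $m$ be so large that $\delta=(k+Rp)/m$ satisfies $\delta\le1/2$ and $Nh(\delta)\le\varepsilon/3$.

*Cutting the class.* Call an agent *maximal* if its information set is contained in no other. Draw independent uniform states $z^0,\dots,z^R$. Let $P_r$ consist of all decision points of nonmaximal agents, together with all $(i,y)$ for which $y$ agrees in at least one variable with one of $z^0,\dots,z^r$. A nonmaximal agent has at most $n/m$ decision points, so $|P_r|\le\delta n$ for $r<R$. Since the information sets are distinct,

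$$S_x\setminus\{s_i(x)\}\subseteq P_r\quad\text{if $i$ is maximal and $x$ agrees with $z^r$ outside }\mathcal I_i.\tag{3}$$

Let $M_r=\sum_{s\in P_r}L_s$. Cut $\Theta$ along the hyperplanes of all nonconstant functions in $M_r\cap\bigcup_sC_s$, and call the resulting open convex sets *pieces of level $r$*. Successive levels refine one another. For $r<R$ there are at most $e^{Nnh(\delta)}\le e^{\varepsilon n/3}$ pieces.

Within a piece of level $r$, the label of $s$ can change only across a hyperplane from $C_s\setminus M_r$. In particular it is constant if $s\in P_r$. If $s\notin P_r$, then by (3) the other members of $S_{\xi(s)}$ lie in $P_0$. So each $\{s\}$ is convex on the piece, and hence so is every set of decision points.

*Choosing a piece.* For each policy in $\Pi(K)$, fix a regular point with that policy. Let $\mu$ be uniform on $\Pi(K)$, and let $Z_r$ be the piece of level $r$ containing its point. Entropies below are taken with the sampled states held fixed. For a piece $\Omega$ of positive probability, define

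$$e_r(\Omega,x)=\sum_{s\in S_x}\Bigl[I\bigl(\mu_s;\mu_{S_x\setminus\{s\}}\mid Z_r=\Omega\bigr)+\Bigl|(C_s\setminus M_r)\cap\sum_{t\in S_x\setminus\{s\}}L_t\Bigr|\Bigr].$$

The two terms measure statistical and linear dependence among the decisions at $x$. We control both with the potential

$$\Phi_r(s)=H(\mu_s\mid Z_r)+|C_s\setminus M_r|,$$

which lies in $[0,c]$ and is nonincreasing in $r$.

Suppose $x$ agrees with $z^{r+1}$ outside $\mathcal I_i$, and let $s=s_i(x)$. Then the summand for $s$, averaged over $\Omega=Z_r$, is at most $\Phi_r(s)-\Phi_{r+1}(s)$. For nonmaximal $i$ this holds because the summand is zero. For maximal $i$, (3) shows that $Z_{r+1}$ determines both $Z_r$ and $\mu_{S_x\setminus\{s\}}$, and that $M_{r+1}$ contains each $L_t$ in the sum.

If $x_{\mathcal I_i}$ is drawn uniformly and independently, this $x$ is uniform and independent of $z^0,\dots,z^r$. Summing over $i$ and telescoping gives $\sum_{r<R}\mathbb E\,e_r(Z_r,x)\le kc$ for an independent uniform state $x$. We can therefore fix $r<R$ and $z^0,\dots,z^r$ with $\mathbb E\,e_r(Z_r,x)\le kc/R$.

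By Markov's inequality, the pieces with $\mathbb E_x\,e_r(\Omega,x)>\varepsilon\kappa$ have total probability at most $\beta$. They contribute at most $\varepsilon n/3$ to $H(\mu\mid Z_r)$, which is at least $\log|\Pi(K)|-\varepsilon n/3$. Hence some piece $\Omega$ satisfies

$$\mathbb E_x\,e_r(\Omega,x)\le\varepsilon\kappa,\qquad H(\mu\mid Z_r=\Omega)\ge\log|\Pi(K)|-2\varepsilon n/3.\tag{4}$$

*Forming the box.* Condition on $Z_r=\Omega$, and let $B_s$ consist of the values of $\mu_s$ with probability at least $\eta$. The other values have total probability at most $q\eta$, so $H(\mu_s\mid Z_r=\Omega)\le\log|B_s|+\varepsilon/3$. Subadditivity of entropy and (4) give the first assertion.

By (4), all but a fraction $\varepsilon$ of the states have $e_r(\Omega,x)<\kappa$. Fix such an $x$. By the chain rule, the relative entropy of the law of $\mu(x)$ with respect to the product of its marginals is less than $\kappa$. By Pinsker's inequality, their total variation distance is less than $\eta^k$. Thus every action in $B(x)$ occurs on $\Omega$. Since $\kappa<1$, all the cardinalities in $e_r(\Omega,x)$ are zero.

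For $s\in S_x$, take $S=\{s\}$ and $T=S_x\setminus\{s\}$. Suppose both vary at a ridge point of $\Omega$. The functions defining the hyperplanes through this point span a two-dimensional space. The label of $s$ changes across some $f\in C_s\setminus M_r$, and that of some $t\in T$ changes across some $f'\in C_t\setminus M_r$. Since $f\notin\sum_{t'\in T}L_{t'}$, the $T$-label changes across only one hyperplane, which is not that of $f$. Since $f'\notin L_s$, the $S$-label changes across only one hyperplane.

By Lemma 1, the effect of changing the action at $s$ within $B_s$ is independent of the other actions in $B(x)$. This holds for every $s\in S_x$ and $Q\in K$, which proves the second assertion. ∎

Agents with equal information sets can be merged before the theorem is applied. The theorem also shows that additivity is forced well short of completeness. Suppose, in addition to its hypotheses, that the $\mathcal X_i$ have equal size and $K$ produces at least a fraction $e^{-\varepsilon n}$ of all decentralized policies. Each $s$ with $B_s\ne U_s$ lowers $\log|B|$ by at least $1/q$, so there are at most $2q\varepsilon n$ such points. Each is used in a fraction $k/n$ of the states. Outside a fraction $(2kq+1)\varepsilon$ of the states, every member of $K$ is therefore additive on all of $\mathcal U$.

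Interactions are commonly described by a coordination graph on the agents [17]. We say $Q$ has *exact coordination graph* $G$ if nonadjacent agents do not interact and every mixed difference of adjacent agents is nonzero. This holds for almost every sum of terms $Q_i(x,u_i)$ and $Q_{ij}(x,u_i,u_j)$ over the vertices and edges of $G$. Almost every unrestricted function has the complete graph.

For the next two theorems, let $Q^0$ have exact coordination graph $G$ and a unique greedy policy $\mu^0$, which is decentralized. Let $\Lambda(Q^0)$ be the largest number of policies produced by a convex class containing $Q^0$.

**Theorem 3.** *Fix $p$, the action sets and distinct information sets. As $\min_l|X_l|\to\infty$, uniformly in $Q^0$,*

$$\log\Lambda(Q^0)=(1+o(1))\,a(G),\qquad a(G)=\max_{A}\sum_{i\in A}|\mathcal X_i|\log|U_i|,$$

*where $A$ ranges over the independent sets of $G$. The bound $\log\Lambda(Q^0)\ge a(G)$ holds for all sizes.*

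*Proof.* For the lower bound, apply Lemma 2 to the box in which the agents of $A$ are free and the others follow $\mu^0$.

For the upper bound, let $K$ contain $Q^0$ and take $B$ from Theorem 2. For a uniform state $x$,

$$\log|B|=\mathbb E_x\sum_i|\mathcal X_i|\log|B_{s_i(x)}|.$$

If $Q^0$ is additive on $B(x)$, then the agents with $|B_{s_i(x)}|\ge2$ form an independent set, and the sum is at most $a(G)$. At the other states it is at most $n\log q$. Thus $\log|\Pi(K)|\le a(G)+\varepsilon n(1+\log q)$. The result follows because $a(G)\ge(n/k)\log2$. ∎

With private observations, the error can be reduced to a constant factor.

**Theorem 4.** *Suppose $p=k$, $\mathcal I_i=\{i\}$, $|X_i|=m$ and $|U_i|=q$ for all $i$. If $G$ has independence number $\gamma$, then*

$$q^{\gamma m}\le\Lambda(Q^0)\le Cq^{\gamma m},$$

*where $C$ depends only on $k$ and $q$.*

*Proof.* The lower bound is in Theorem 3. Let $K$ contain $Q^0$, fix $z^0$, and let $\Omega$ be the interior of one of the at most $q^k$ cells of $S_{z^0}$. It suffices to count the policies occurring on $\Omega$. The states $\xi(s)$ show, as before, that every set of decision points is convex on $\Omega$.

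A *wall* of $s$, or of its agent, is an intersection of two $\{s\}$-cells that has codimension one. There are at most $kmq^2$ walls. Each wall $W$ is convex and lies in the zero hyperplane of some comparison $f_W$. A policy *touches* $W$ from a given side if one of its chambers lies on that side and has a facet in $W$.

*Claim.* Let $W$ be a wall of $s$, and let $t$ belong to an agent adjacent in $G$ to the agent of $s$. The policies touching $W$ from a given side use at most $q-1$ actions at $t$. If $f_W\notin L_t$, they use at most one.

Suppose they use more than one. Along a generic segment in $W$ we find a ridge point $\rho$, in the relative interior of $W$, where the label of $t$ next to $W$ on that side changes from some $b$ to some $b'$. The two cells defining $W$ fill a neighborhood of $\rho$, so there $s$ changes only across $W$.

If $t$ changed across only one hyperplane at $\rho$, it would differ from that of $W$, and four combinations of labels would appear. Apply Lemma 1 on a small ball about $\rho$, at the state that uses $s$ and $t$ and otherwise agrees with $z^0$. It makes a mixed difference of adjacent agents vanish in $Q^0$, a contradiction.

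So $t$ changes across at least two hyperplanes, which gives $f_W\in L_t$. Also $t$ has at least three sectors at $\rho$, since two convex sectors would be half-planes. The cell of a third label is convex, so it is contained in its tangent cone at $\rho$. The sectors of $b$ and $b'$ occupy the two directions along $W$ on the given side. The third cell therefore has no facet in $W$ on that side. This proves the claim.

Call $W$ *shared* if, for some agent, $f_W\in L_t$ for at least $m/(2k)$ of that agent's decision points $t$. Each $L_t$ contains at most $N$ members of any linearly independent family. By double counting, the functions qualifying through one agent span a space of dimension at most $2kN$. The hyperplanes of the shared walls therefore cut $\Omega$ into polynomially many pieces. Here and below, polynomials in $m$ depend only on $k$ and $q$.

For a policy $\mu$ occurring on $\Omega$, let $A$ be the set of agents with a wall touched by $\mu$. Let $A'\subseteq A$ be those with an unshared wall touched by $\mu$. No other policy on $\Omega$ agrees with $\mu$ on $A$. Indeed, on a generic segment from a chamber of $\mu$ to a chamber of such a policy, the labels of these agents would be constant by convexity. But the first change of policy crosses a wall touched by $\mu$. By the same argument, on any piece where $\mu$ occurs, no other policy agrees with it on $A'$.

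It follows that at most $2^kq^{\gamma m}$ policies have $A$ independent. For each remaining policy, record $A$, $A'$ and a piece where it occurs. For each agent of $A$, also record one touched wall and its side, choosing an unshared wall if possible. There are polynomially many records. Fix one, and let $A_0$ be the independent set of agents in $A'$ with no neighbor in $A'$.

If $|A_0|<\gamma$, the claim leaves at most $q^{m/(2k)}$ choices of policy for each agent in $A'\setminus A_0$. At most $q^{(\gamma-1/2)m}$ policies then have this record.

If $|A_0|=\gamma$, every agent outside $A_0$ has a neighbor in $A_0$, so $A'=A_0$. Since $A$ is not independent, it contains an agent outside $A_0$. The claim leaves at most $(q-1)^m$ choices for a neighbor of that agent in $A_0$. At most $(q-1)^mq^{(\gamma-1)m}$ policies then have this record.

Both counts remain $O(q^{\gamma m})$ after multiplication by a polynomial. ∎

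For the complete graph, $\gamma=1$. A convex class containing a generic function thus offers at most a constant times as many policies as one step of person-by-person optimization.

## 5 Examples

Consider the two-robot problem of [2]. Each robot observes its own status and the current call, so $\mathcal I_1=\{1,3\}$ and $\mathcal I_2=\{2,3\}$. Each has two actions. Let $\Delta(x)$ be the mixed difference of the optimal Q-function $Q^*$ at $x$. By Theorem 1 and the triangle inequality, every member $Q$ of every complete convex class satisfies

$$\sum_x\omega(x)\sum_u|Q^*(x,u)-Q(x,u)|\ \ge\ \sum_x\omega(x)|\Delta(x)|$$

for all positive weights $\omega$. The left side is the error minimized in [2]. With discount factor zero, $|\Delta(x)|=8$ whenever both robots are idle and a call is waiting. This is the full penalty for an unanswered call, and no complete convex class removes it from the error.

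The exceptional states in Theorem 2 are necessary. Take two agents with actions in $\{0,1\}$ and private observations in $\{1,\dots,m\}$. Let

$$Q^t(x,u)=(1-t_{1,x_1})u_1+(1-t_{2,x_2})u_2+\mathbf 1\{x_1=x_2\}\,u_1u_2,$$

where $t\ge0$ and $t_{1,y}+t_{2,y}\le2$ for all $y$. If no parameter equals $1$, the greedy policy has $u_i=1$ exactly when $t_{i,x_i}>1$. This convex class produces $3^m$ policies. A box on which it is additive at every state must fix the action at $(1,y)$ or $(2,y)$ for each $y$, so it has at most $2^m$ policies. The example also shows that Theorems 3 and 4 would fail if adjacent agents were only required to interact somewhere.

## 6 Conclusions

When no agent's information contains another's, additivity in the actions is necessary for a convex set of Q-functions to produce all decentralized policies. When interactions vanish nowhere along a graph, the exponential number of available policies is asymptotically that obtained by freeing an independent set of agents and fixing the rest.

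These results concern the policies available to a single convex program. They do not exclude a small class that contains a good policy for a particular problem, or a method that solves a sequence of convex programs. The counting bounds keep the numbers of agents and actions fixed, and the best constant in Theorem 4 remains open.
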